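# Optimal rates between Nash and Wardrop equilibria in aggregative games with convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregative games in which $M$ agents choose vectors in uniformly bounded subsets of $\mathbb R^n$, pay a strongly monotone price of the average strategy, and share a convex constraint on that average. Paccagnan, Gentile, Parise, Kamgarpour and Lygeros bounded the distance between the averages at variational Nash and Wardrop equilibria by $O(M^{-1/2})$. We find the optimal exponent when the strategy sets are described by a common finite list of convex polynomials of degree at most $r$, with arbitrary right-hand sides and at most $\ell$ nonlinear constraints per agent. With separable convex private costs, the distance is $O(M^{-\nu/(2\nu-1)})$, where $\nu=\prod_{j=1}^n r^{\min\{j-1,\ell\}}$. Without private costs, the Nash strategies are also within mean distance $O(M^{-1/(2\nu-1)})$ of a Wardrop equilibrium. Both exponents are attained for all $n$, $\ell$ and even $r$. For linear constraints both rates are $1/M$. We apply the results to electric vehicle charging and to route choice.

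## I. Introduction

In an aggregative game the agents affect one another through their average strategy. At a Nash equilibrium every agent accounts for its own effect on the average, whereas at a Wardrop equilibrium it treats the average as given. The second notion is easier to analyze and is routinely substituted for the first. This paper quantifies the resulting error.

### Nash and Wardrop equilibria

For games with a strongly monotone price and no private costs, the main theorem of [1] shows that the two equilibrium averages are $O(M^{-1/2})$ apart. For arbitrary convex strategy sets this order cannot be improved (Example 1). In many models, however, all agents face constraints of the same form and differ in capacities, demands or deadlines.

We therefore fix a finite list of convex polynomials of degree at most $r$. Each agent may use any of them as constraints, with its own right-hand sides, provided that at most $\ell$ are nonlinear and that the strategy sets are uniformly bounded. The coupling constraint acts on the average. For variational equilibria of such games we

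- bound the distance between the averages by $O(M^{-\nu/(2\nu-1)})$, allowing separable convex private costs;
- bound the mean distance of the Nash strategies from a Wardrop equilibrium by $O(M^{-1/(2\nu-1)})$, when there are no private costs;
- show that both exponents are optimal for all $n$, $\ell$ and even $r$.

The main cases are as follows.

| Nonlinear constraints per agent | $\nu$ | Distance between averages |
|---|---|---|
| none | $1$ | $M^{-1}$ |
| one | $r^{n-1}$ | $M^{-1/(2-r^{1-n})}$ |
| any number | $r^{n(n-1)/2}$ | $M^{-1/(2-r^{-n(n-1)/2})}$ |

The exponent always exceeds $1/2$. With nonlinear constraints in high dimension the gain is small, but no larger gain is possible. The main tool is a Hölder error bound for averages of convex sets, whose exponent and constant depend neither on the number of sets nor on the right-hand sides. Section IV-B discusses earlier work.

### Applications

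For the charging game of [1], we improve the distance between the aggregate loads from $O(M^{-1/2})$ to $O(1/M)$, with an explicit constant. For the route choice game of [1], we prove that the two strategies of every single driver are $O(1/M)$ apart.

*Organization:* Section II sets up the game and Section III proves the error bound. Section IV contains the main results. Sections V and VI treat the applications.

*Notation:* Norms are Euclidean and $e_j$ is the $j$th coordinate vector. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, $[a,b]$ for the segment joining $a$ and $b$, and $\nabla p$ for the transposed Jacobian of $p$. The average of a profile $x=(x^1,\dots,x^M)$ is $\sigma(x)=\frac1M\sum_i x^i$.

## II. Problem formulation

Agent $i\in\{1,\dots,M\}$ chooses $x^i\in\mathcal X^i\subset\mathbb R^n$ and incurs the cost
$$J^i(x^i,\sigma(x))=v^i(x^i)+p(\sigma(x))^\top x^i .$$
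The feasible profiles are $\mathcal Q=\{x\in\prod_i\mathcal X^i:\sigma(x)\in\mathcal S\}$.

**Assumption 1.** The sets $\mathcal X^i$ are compact and convex, and lie in a compact convex set $\mathcal X^0$. The set $\mathcal S$ is closed and convex, and $\mathcal Q\neq\emptyset$. The functions $v^i$ and $p$ are continuously differentiable. There are $\alpha,L_2>0$ such that, for all $\zeta,\zeta'\in\mathcal X^0$ and $x^i\in\mathcal X^i$,
$$(p(\zeta)-p(\zeta'))^\top(\zeta-\zeta')\ge\alpha\|\zeta-\zeta'\|^2,\qquad \|\nabla p(\zeta)x^i\|\le L_2 .$$

### A. Equilibrium definitions

Let
$$F_{\rm W}^i(x)=\nabla v^i(x^i)+p(\sigma(x)),\qquad F_{\rm N}^i(x)=F^i_{\rm W}(x)+\tfrac1M\nabla p(\sigma(x))x^i .$$

**Definition 1.** A profile $\bar x_{\rm N}\in\mathcal Q$ is a *variational Nash equilibrium* if $\sum_iF^i_{\rm N}(\bar x_{\rm N})^\top(x^i-\bar x^i_{\rm N})\ge0$ for all $x\in\mathcal Q$. A *variational Wardrop equilibrium* $\bar x_{\rm W}$ is defined in the same way with $F_{\rm W}$.

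Both exist, because $\mathcal Q$ is compact and convex and the operators are continuous. When $v^i=0$, [1, Theorem 1, statement 3] gives
$$\|\sigma(\bar x_{\rm N})-\sigma(\bar x_{\rm W})\|\le\sqrt{\frac{2RL_2}{\alpha M}},\qquad R=\max_{\zeta\in\mathcal X^0}\|\zeta\|. \tag{1}$$

### B. Admissible strategy sets

Fix a finite family $\mathcal V$ of nonzero subspaces of $\mathbb R^n$, an integer $\ell\ge0$, and numbers $r\ge2$ and $\mu,D>0$. We call these the *structural data*.

**Definition 2.** A nonempty set $X$ of diameter at most $D$ is *admissible* if
$$X=\{x:\Pi_Vx\in Y_V\text{ for all }V\in\mathcal V\}$$
for closed convex sets $Y_V\subseteq V$ with the following properties.

1. If $\dim V\ge2$ and $x,y\in X$, then $Y_V$ contains the ball of $V$ with center $\Pi_V(x+y)/2$ and radius $\mu\|\Pi_V(x-y)\|^r$.
2. At most $\ell$ of the subspaces with $\dim V\ge2$ have $Y_V\ne V$.

The one-dimensional subspaces carry linear constraints, and the others carry curved ones. Polynomial constraints fit this definition.

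**Lemma 1.** Fix $R>0$ and finitely many convex polynomials $g_k$ on $\mathbb R^n$ of degree at most $r$. There are $\mathcal V$ and $\mu$ such that every nonempty set
$$X=\{x: g_k(x-a_k)\le b_k\text{ for all }k\in I\} \tag{2}$$
is admissible with $D=2R$, provided that $X$ and the points $a_k$ lie in the ball $\{\|x\|\le R\}$ and at most $\ell$ of the $g_k$, $k\in I$, are not affine. The numbers $b_k$ are arbitrary.

The proof is in the Appendix.

**Assumption 2.** Every $\mathcal X^i$ is admissible. Every private cost has the form
$$v^i(x)=(c^i)^\top x+\sum_{V\in\mathcal V,\ \dim V=1}v^i_V(\Pi_Vx),$$
with arbitrary $c^i\in\mathbb R^n$ and convex functions $v^i_V$.

The coordinate axes can always be added to $\mathcal V$, so separable convex costs are covered. No strong convexity is required. Throughout the paper,
$$q_j=r^{\min\{j-1,\ell\}},\qquad \nu=q_1q_2\cdots q_n. \tag{3}$$

## III. An error bound for averages of convex sets

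The next result bounds how far the agents must move in order to produce a prescribed change of their average.

**Proposition 1.** There is a constant $\Lambda$, depending only on the structural data, with the following property. For every $M$, all admissible sets $X^1,\dots,X^M$, every $y\in\prod_iX^i$ and every $s\in\frac1M\sum_iX^i$, there is $x\in\prod_iX^i$ such that
$$\sigma(x)=s,\qquad \frac1M\sum_i\|x^i-y^i\|\le\Lambda\,\|s-\sigma(y)\|^{1/\nu}. \tag{4}$$

After rescaling and decreasing $\mu$, we assume in this section that $D=1$ and $\mu\le1/2$. The letters $c,C$ denote positive constants that depend only on the structural data and may change from line to line. Let $\mathcal W$ consist of $\{0\}$, $\mathbb R^n$ and all intersections of sums of members of $\mathcal V$. This family is finite and closed under intersection.

We first describe an admissible set near the midpoint of a chord.

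**Lemma 2.** Let $x\ne y$ be points of an admissible set $X$, and put $d=x-y$ and $m=(x+y)/2$. There is $W\in\mathcal W$, with orthogonal complement $L$ of dimension $j\ge1$, such that

1. $\Pi_Ld\ne0$ and $x-\frac12\Pi_Ld\in X$;
2. $m+z\in X$ for all $z\in L$ with $\|z\|\le c\|d\|^{q_j}$.

The proof is in the Appendix. The next lemma replaces all linear objectives in a ball by a single one, for all admissible sets at once. This is why the number of sets does not matter.

**Lemma 3.** For every $u\in\mathbb R^n$ and $\rho\ge1$ there is $u'$, with $\|u'-u\|\le C\rho^\nu$, that has the following property. If $X$ is admissible and $y$ maximizes $a^\top x$ over $X$ for some $a$ with $\|a-u\|\le\rho$, then
$$\max_{x\in X}\,(u')^\top(x-y)\le1. \tag{5}$$

*Proof.* We maintain a subspace $U\in\mathcal W$ of codimension $k$ and a vector $u'\in U$ with
$$\rho':=\rho+\|u'-u\|\le C\rho^{q_1\cdots q_k}. \tag{6}$$
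Initially $U=\mathbb R^n$, $k=0$ and $u'=u$.

Suppose that (5) fails for some $X$, $a$ and $y$. Among the maximizers of $(u')^\top x$ over $X$, let $x$ be the closest to $y$. Put $d=x-y$ and $\Delta=(u')^\top d>1$. Since $a^\top d\le0$, we have $\Delta\le\rho'\|d\|$.

Take $W$, $L$ and $j$ from Lemma 2. Then $u'\notin W$, since otherwise $x-\frac12\Pi_Ld$ would be a maximizer closer to $y$. Comparing $x$ with the points $m+z$ of Lemma 2 gives $c\|d\|^{q_j}\|\Pi_Lu'\|\le\Delta/2$. Hence
$$\operatorname{dist}(u',W)\le C\Delta\|d\|^{-q_j}\le C\Delta^{1-q_j}(\rho')^{q_j}\le C(\rho')^{q_j}.$$

On $U$, the seminorms $\operatorname{dist}(\cdot,W)$ and $\operatorname{dist}(\cdot,U\cap W)$ have the same kernel. They are therefore equivalent, uniformly over the finitely many pairs $U,W$. Thus projecting $u'$ onto $U\cap W$ moves it by at most $C\rho^{q_1\cdots q_kq_j}$.

Replace $U$ by $U\cap W$ and $u'$ by this projection. The new codimension $k^+$ satisfies $k^+>k$ and $k^+\ge j$. The $q_j$ are nondecreasing and at least one, so $q_1\cdots q_kq_j\le q_1\cdots q_{k^+}$. Hence (6) persists with a larger constant. The codimension can increase at most $n$ times, so the procedure ends with a vector that has the required property. ∎

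*Proof of Proposition 1.* We first prove a dual inequality. Suppose that each $x^i$ maximizes $(a^i)^\top\xi$ over $\xi\in X^i$, where $\|a^i-u\|\le1$. We claim that
$$u^\top(s-\sigma(x))\le C_0\,\delta^{1/\nu},\qquad\delta=\|s-\sigma(x)\|, \tag{7}$$
with $C_0$ depending only on the structural data.

We have $\delta\le1$ and may assume $\delta>0$. Put $\rho=\delta^{-1/\nu}$ and apply Lemma 3 to the vector $\rho u$ with radius $\rho$. Averaging (5) over $i$ gives $(u')^\top(s-\sigma(x))\le1$. Therefore
$$\rho\,u^\top(s-\sigma(x))\le1+C\rho^\nu\delta=1+C,$$
which is (7).

Now take any $\Lambda>\nu C_0$, and let $x$ minimize
$$\frac1M\sum_i\|x^i-y^i\|+\Lambda\|s-\sigma(x)\|^{1/\nu}$$
over $\prod_iX^i$. Suppose that $\delta=\|s-\sigma(x)\|>0$. The second term is then differentiable at $x$, and the first is convex. By the first-order condition, $x^i$ minimizes $\|\xi-y^i\|-u^\top\xi$ over $X^i$, where
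$$u=\frac\Lambda\nu\,\delta^{1/\nu-2}(s-\sigma(x)).$$
Subgradients of the norm have length at most one, so $x^i$ maximizes $(a^i)^\top\xi$ over $X^i$ for some $a^i$ with $\|a^i-u\|\le1$. Then (7) gives $\Lambda/\nu\le C_0$, a contradiction. Hence $\sigma(x)=s$, and comparing the objective at $x$ and at $y$ yields (4). ∎

## IV. Optimal distance between Nash and Wardrop equilibria

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\nu$ as in (3) and $\Lambda$ as in Proposition 1. Let $\bar x_{\rm N}$ be any variational Nash equilibrium.

1. Every variational Wardrop equilibrium $\bar x_{\rm W}$ satisfies
$$\|\sigma(\bar x_{\rm N})-\sigma(\bar x_{\rm W})\|\le\Big(\frac{\Lambda L_2}{\alpha M}\Big)^{\nu/(2\nu-1)}. \tag{8}$$
2. If $v^i=0$ for all $i$, some variational Wardrop equilibrium $\bar x_{\rm W}$ satisfies
$$\frac1M\sum_i\|\bar x^i_{\rm N}-\bar x^i_{\rm W}\|\le\Lambda\Big(\frac{\Lambda L_2}{\alpha M}\Big)^{1/(2\nu-1)}. \tag{9}$$

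*Proof.* 1) Write $x=\bar x_{\rm W}$, $y=\bar x_{\rm N}$, $d=y-x$ and $\delta=\|\sigma(d)\|$. Define
$$Z^i=\{z:\ x^i+z\in\mathcal X^i,\ \ y^i-z\in\mathcal X^i,\ \ \Pi_Vz\in[0,\Pi_Vd^i]\text{ for all lines }V\in\mathcal V\}. \tag{10}$$
This set contains $0$ and $d^i$, and its diameter is at most $D$. For $\dim V\ge2$, its constraint set in $V$ is $(Y^i_V-\Pi_Vx^i)\cap(\Pi_Vy^i-Y^i_V)$, where the $Y_V^i$ describe $\mathcal X^i$. Both properties in Definition 2 pass to these intersections, so $Z^i$ is admissible. Convexity of each $v^i_V$ on $[\Pi_Vx^i,\Pi_Vy^i]$ gives
$$v^i(x^i+z)+v^i(y^i-z)\le v^i(x^i)+v^i(y^i)\qquad\text{for all }z\in Z^i. \tag{11}$$

Apply Proposition 1 to the sets $Z^i$, the profile $d$ and the target $0$. We obtain $z^i\in Z^i$ with
$$\sigma(z)=0,\qquad\frac1M\sum_i\|d^i-z^i\|\le\Lambda\delta^{1/\nu}. \tag{12}$$
The profiles $x+z$ and $y-z$ have the averages $\sigma(x)$ and $\sigma(y)$, so both belong to $\mathcal Q$.

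Test the Nash inequality with $x+z$ and the Wardrop inequality with $y-z$. By convexity of $v^i$ and Assumption 1,
$$\frac1M\sum_i\big[v^i(x^i+z^i)-v^i(y^i)\big]-p(\sigma(y))^\top\sigma(d)+\frac{L_2}{M^2}\sum_i\|d^i-z^i\|\ge0,$$
$$\frac1M\sum_i\big[v^i(y^i-z^i)-v^i(x^i)\big]+p(\sigma(x))^\top\sigma(d)\ge0.$$
Adding these inequalities and using (11) and (12), we find
$$\alpha\delta^2\le\big(p(\sigma(y))-p(\sigma(x))\big)^\top\sigma(d)\le\frac{\Lambda L_2}{M}\,\delta^{1/\nu}.$$
This proves (8).

2) When all $v^i$ vanish, the Wardrop inequality involves a feasible profile only through its average. Hence $x+z$ is again a variational Wardrop equilibrium. Since $y-(x+z)=d-z$, the bound follows from (12) and (8). ∎

**Remark 1 (Uniformly convex sets).** If $\mathcal V=\{\mathbb R^n\}$ and $\ell=1$, the procedure of Lemma 3 makes at most one step. Then $\nu$ can be replaced by $r$ in Proposition 1 and Theorem 1. For Euclidean balls of bounded radius and linear $v^i$, the averages are thus $O(M^{-2/3})$ apart in every dimension.

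**Remark 2 (Other coupling constraints).** Suppose that the coupling constraint is $\sum_iA_ix^i\le b$, with the $A_i$ taken from a fixed finite list of $m\times n$ matrices. Theorem 1 then holds with $n+m$ in place of $n$ in (3), and with $\Lambda$ depending also on the list. In particular, the rate is still $1/M$ when $\ell=0$.

To see this, put $w=\frac1M\sum_iA_id^i$ and let $B$ be the box with opposite corners $0$ and $-w$. Consider the sets $\{(z,A_iz):z\in Z^i\}$ and $M$ copies of $\{0\}\times B$, which are admissible for fixed data in $\mathbb R^{n+m}$. Apply Proposition 1 at the points $(d^i,A_id^i)$ and $(0,-w)$, with target $0$. This gives (12) with a new constant, and also $\frac1M\sum_iA_iz^i\in-B$. Hence $x+z$ and $y-z$ are feasible, and the rest of the proof is unchanged.

### A. Optimality of the exponents

**Theorem 2.** Let $n\ge1$, $\ell\ge0$, and let $r\ge2$ be even. There are $2n$ compact sets as in Lemma 1, a vector $b$ and a constant $c>0$ with the following property. For $M$ a multiple of $2n$, assign each set to $M/(2n)$ agents, and take $v^i=0$, $p(\zeta)=\zeta+b$ and $\mathcal S=\mathbb R^n$. Both equilibria are unique, and for all large such $M$,
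$$\|\sigma(\bar x_{\rm N})-\sigma(\bar x_{\rm W})\|\ge cM^{-\nu/(2\nu-1)},\qquad\frac1M\sum_i\|\bar x^i_{\rm N}-\bar x^i_{\rm W}\|\ge cM^{-1/(2\nu-1)}.$$

*Proof.* In such a game $F_{\rm N}$ is the gradient of the strictly convex function
$$\frac M2\|p(\sigma(x))\|^2+\frac1{2M}\sum_i\|x^i\|^2, \tag{13}$$
so the Nash equilibrium is its unique minimizer over $\mathcal Q$.

If $\ell=0$ or $n=1$, then $\nu=1$. Give every agent the set $[-e_1,0]$ and take $b=e_1$. Then $\bar x^i_{\rm W}=-e_1$ and $\bar x^i_{\rm N}=-\frac M{M+1}e_1$, which proves the claim. Assume from now on that $\ell\ge1$ and $n\ge2$.

*The game.* Put $Z_1=Z_1'=[0,e_1]$. For $2\le k\le n$, let $h=\min\{k-1,\ell\}$. Let $Z_k$ consist of the vectors $\xi$ supported on the coordinates $k-h,\dots,k$ that satisfy
$$(\xi_{k-h})^r\le \xi_k\le1,\qquad (\xi_{j+1})^r\le \xi_j\quad(k-h\le j\le k-2).$$
This description has $h\le\ell$ nonlinear constraints. Let $Z_k'$ be the image of $Z_k$ when the coordinates $1,\dots,k-2$ change sign. We call $Z_k$ and $Z_k'$ the sets of level $k$.

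Each of these $2n$ sets is assigned to $M/(2n)$ agents. Agent $i$ plays $x^i=a^i+z^i$, where $z^i$ ranges over its set, $a^i=-e_1$ at level $1$, and $a^i=0$ otherwise. Take $b=e_1/n$, so that $p(\sigma(x))=\sigma(z)$.

*The Wardrop equilibrium.* A vector of level $k$ vanishes beyond coordinate $k$. Its $k$th coordinate is nonnegative, and is zero only if the vector is zero. Inspecting the coordinates $n,n-1,\dots,1$ in turn shows that
$$\sigma(z)=0\ \Longrightarrow\ z=0. \tag{14}$$
The profile $a$ has price zero, so it is a Wardrop equilibrium. Testing any Wardrop equilibrium $a+z$ against $a$ gives $\sigma(z)=0$. Thus $\bar x_{\rm W}=a$ is the only one.

*The Nash equilibrium.* By (13), the profile $\bar z=\bar x_{\rm N}-a$ minimizes
$$\Psi(z)=\frac12\|\sigma(z)\|^2+\frac1{M^2}\sum_i\Big((a^i)^\top z^i+\frac12\|z^i\|^2\Big).$$
We build a comparison profile. Let $t=M^{-1/(2\nu-1)}$, $\tau_1=t$ and $\tau_k=(\tau_{k-1})^{q_k}$, so that $\tau_n=t^\nu$. At level $1$ choose $te_1$. For $k\ge2$ choose the point of $Z_k$ given by
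$$\xi_k=\tau_k,\qquad \xi_{k-1}=-\tau_{k-1},\qquad \xi_j=(\tau_{k-1})^{r^{k-1-j}}\quad(k-h\le j\le k-2),$$
and its mirror image in $Z_k'$. These two points sum to $2(\tau_ke_k-\tau_{k-1}e_{k-1})$. The sum over all levels telescopes, giving $\sigma(z)=t^\nu e_n/n$.

All coordinates have absolute value at most $t$, and $t^{2\nu}=t/M$. Hence, for large $M$,
$$\Psi(\bar z)\le\frac tM\Big(\frac1{2n^2}-\frac1n+\frac{nt}2\Big)\le-\frac t{4nM}.$$
On the other hand, $\Psi(\bar z)\ge-M^{-2}\sum_i\|\bar z^i\|$. Therefore $\frac1M\sum_i\|\bar z^i\|\ge t/(4n)$, which is the second claim.

Finally, Proposition 1 with target $0$, together with (14), gives $\frac1M\sum_i\|\bar z^i\|\le\Lambda\|\sigma(\bar z)\|^{1/\nu}$. So $\|\sigma(\bar z)\|\ge(t/(4n\Lambda))^\nu$, which is the first claim. ∎

Without a restriction on the constraints, the exponent in (1) cannot be improved.

**Example 1.** Let $n=2$, let $M$ be even, and put $\sin\vartheta=M^{-1/2}$ and $w_\pm=(\pm\cos\vartheta,\sin\vartheta)$. Give half of the agents the set $[0,w_+]$ and the others $[0,w_-]$. Take $v^i=0$, $p(\zeta)=\zeta-(0,\sin\vartheta)$ and no coupling constraint.

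At the unique Wardrop equilibrium the agents play $w_\pm$. At the Nash equilibrium they play $w_\pm/2$, because there $w_\pm^\top F^i_{\rm N}=-\frac12\sin^2\vartheta+\frac1{2M}=0$. The averages differ by $1/(2\sqrt M)$, and every strategy differs by $1/2$. An arbitrary convex coupling constraint could impose these same segments, so the coupling must be restricted as well.

### B. Comparison with the literature

Convergence of Nash to Wardrop equilibria under replication of the agents goes back to [2]. The bound (1) for heterogeneous agents is from [1]. It was extended in [3, Theorem 1], with the same order, to nonsmooth games that are strongly monotone in the aggregate. The recent work [4] on uncertain coupling constraints also obtains an approximation of order $M^{-1/2}$. The order $1/M$ for the averages follows from [1], [3] when the game operator is strongly monotone in the whole profile, uniformly in $M$. Theorem 1 does not need this property, which generally fails when $v^i=0$.

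Proposition 1 is an error bound in the tradition of Hoffman [5]. Hölder versions are known for convex quadratic systems [6] and convex polynomial systems [7]. Their constants depend on the system, and the exponent of [7] decays exponentially in the number of variables, which here is $Mn$. For $\ell=0$, independence of $M$ is elementary (see Section V) and is akin to proximity results for block-structured programs [8]. For $\ell\ge1$ we know of no earlier bound that is uniform in $M$ and in the right-hand sides, or that has the exponent $1/\nu$.

Several ingredients have precedents. Exponents multiply along a chain of subspaces in the facial reduction argument of [9]. Chains of inequalities like those defining $Z_k$ are standard extremal examples [7], [9]. Error bounds are used to estimate the effect of a small regularization in [10]. The sets (10) combine Macbeath regions [11] with the sign-compatible exchanges of separable convex optimization [12].

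## V. Charging of electric vehicles

In the model of [1, Section VI], $n$ is the number of time slots, $v^i=0$, $\mathcal S=\{\zeta:\zeta\le K\}$, and
$$\mathcal X^i=\Big\{x:\ 0\le x_t\le\tilde x^i_t\text{ for all }t,\ \ \sum_tx_t\ge\theta^i\Big\},\qquad\tilde x_t^i\le\tilde x^0.$$

**Corollary 1.** Suppose that $\mathcal Q\ne\emptyset$ and that, on $[0,\tilde x^0]^n$, the price $p$ is continuously differentiable, $\alpha$-strongly monotone and $L_p$-Lipschitz. Then all variational equilibria satisfy
$$\|\sigma(\bar x_{\rm N})-\sigma(\bar x_{\rm W})\|\le\frac{\sqrt2\,n^2\,\tilde x^0L_p}{\alpha M}.$$
Moreover, for every $\bar x_{\rm N}$ there is a $\bar x_{\rm W}$ with $\sum_i\|\bar x^i_{\rm N}-\bar x^i_{\rm W}\|\le2n^{7/2}\tilde x^0L_p/\alpha$.

*Proof.* Here $\nu=1$ and $L_2=\sqrt n\,\tilde x^0L_p$. The sets (10) are given by bounds on the coordinates and on their sum. We prove (7) for such sets with $C_0=\sqrt2\,n^{3/2}$.

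Put $e_0=0$. By matching positive and negative entries, any vector can be written as a nonnegative combination of vectors $w=e_t-e_{t'}$, $0\le t,t'\le n$, whose nonzero coordinates and nonzero coordinate sums have the same signs as those of the vector. If the vector is a feasible direction at $x^i$, then so is each $w$. In that case $(a^i)^\top w\le0$, and hence $u^\top w\le\sqrt2$.

It follows that $s-\sigma(x)=\sum_w\lambda_ww$ with $\lambda_w\ge0$ and $u^\top w\le\sqrt2$. By Carathéodory's theorem we may take the $w$ linearly independent. They then form a forest with at most $n$ arcs on the nodes $\{0,\dots,n\}$. Each $\lambda_w$ is, up to sign, a sum of distinct coordinates of $s-\sigma(x)$, so $\lambda_w\le\sqrt n\,\delta$. This proves (7).

The proof of Proposition 1 now gives (4) for every $\Lambda>C_0$, and by compactness for $\Lambda=C_0$. Substitute this value in (8) and (9). ∎

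This agrees with the simulation in [1, Fig. 2], where $M$ times the distance between the averages stays between $4.8$ and $6.6$ for $50\le M\le800$.

## VI. Route choice in a road network

In the model of [1, Section VII], $n$ is the number of roads and $\mathcal X^i=\{x\in[0,1]^n:Bx=b^i\}$, where $B$ is the incidence matrix. The private cost is $v^i(x)=\frac{\gamma^i}2\|x-\tilde x^i\|^2$ with $\gamma^i\ge\hat\gamma>0$. The coupling set is $\mathcal S=\{\zeta:\zeta\le K\}$, and $\mathcal Q\neq\emptyset$. The travel time $p$ is continuously differentiable, monotone and $L_p$-Lipschitz, but need not be strongly monotone. With $L_2=\sqrt nL_p$, [1, Corollary 2] states that
$$\|\bar x_{\rm N}-\bar x_{\rm W}\|\le\frac{L_2}{\hat\gamma\sqrt M}. \tag{15}$$
This bound allows a single driver to deviate by order $M^{-1/2}$. Proposition 1 rules that out.

**Corollary 2.** In this game, all variational equilibria satisfy $\max_i\|\bar x^i_{\rm N}-\bar x^i_{\rm W}\|\le C/M$, where $C$ depends only on the network, $L_p$ and $\hat\gamma$.

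*Proof.* Define $x$, $y$, $d$ and $Z^i$ as in the proof of Theorem 1, with $\mathcal V$ consisting of the coordinate axes and the lines spanned by the rows of $B$. It suffices to bound $d^1$.

By (15), the vector $d^0=-\sum_{i\ge1}d^i$ has norm at most $L_2/\hat\gamma$. Let $Z^0$ be the box with opposite corners $0$ and $d^0$. Then $-d^1/2\in Z^0+Z^2+\dots+Z^M$. Proposition 1, with $\nu=1$ and the zero profile, gives $z^i\in Z^i$ for $i=0,2,\dots,M$ that sum to $-d^1/2$ and have total length at most $\Lambda\|d^1\|/2$.

Put $z^1=d^1/2$ and $z=(z^1,\dots,z^M)$. Since $\sum_{i\ge1}z^i\in-Z^0$, the averages of $x+z$ and $y-z$ lie coordinatewise between $\sigma(x)$ and $\sigma(y)$. Both profiles are therefore feasible.

Test the Wardrop inequality with $x+z$ and the Nash inequality with $y-z$, and add. For $i=1$, inequality (11) holds with slack $\gamma^1\|d^1\|^2/4$. Hence
$$\frac{\hat\gamma}4\|d^1\|^2\le\Big(L_p\|\sigma(d)\|+\frac{L_2}M\Big)\sum_{i\ge1}\|z^i\|\le\frac{L_2}M\Big(1+\frac{L_p}{\hat\gamma}\Big)\frac{1+\Lambda}2\,\|d^1\|,$$
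which proves the claim. ∎

## VII. Conclusions

For strongly monotone prices and uniformly bounded strategy sets built from a fixed list of convex polynomials, we determined the optimal rate at which the Nash average approaches the Wardrop average. Without private costs we also determined the optimal rate for the strategies. Outside the charging game the constant $\Lambda$ is not explicit, and its growth with the size of a road network remains to be studied.

## Appendix: Proofs

### Proof of Lemma 1

Let $g$ be a nonconstant polynomial of the list, and let $V$ be the span of its gradients, so that $g=g\circ\Pi_V$. For $\|m\|\le2R$ and a unit vector $w\in V$, put $\phi(t)=g(m+tw)-g(m)$.

A finite convex function that is constant on a line is constant on every parallel line [13, Corollary 8.6.1]. So $\phi\equiv0$ would imply $w\perp V$, and $\phi$ is a nonzero polynomial. By compactness, its largest coefficient in absolute value is bounded below uniformly in $m$ and $w$. Equivalence of norms on polynomials of degree at most $r$ then gives a constant $c>0$ such that
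$$\max_{|t|\le T}|\phi(t)|\ge cT^r\qquad(0\le T\le R).$$
Since $\phi$ is convex and $\phi(t)+\phi(-t)\ge0$, the left-hand side equals $\max\{\phi(T),\phi(-T)\}$.

Suppose that $g(x-a)\le b$ is a constraint of $X$, and let $x,y\in X$. Taking $m=(x+y)/2-a$ and $Tw=\Pi_V(x-y)/2$ gives
$$g(m)\le b-c\,2^{-r}\|\Pi_V(x-y)\|^r.$$
As $g$ is Lipschitz on the ball of radius $2R+1$, the set $\{\xi\in V:g(\xi-a)\le b\}$ has property 1 of Definition 2, for a $\mu$ that depends only on $g$, $r$ and $R$.

Let $\mathcal V$ collect these subspaces and take the smallest $\mu$. Intersect the constraints that share a subspace, and put $Y_V=V$ for unused subspaces. Affine polynomials have $\dim V=1$, so property 2 holds too. ∎

### Proof of Lemma 2

Put $t=\|d\|\le1$. List the subspaces with $Y_V\ne V$ as $V_1,\dots,V_J$, ordered so that $t_h=\|\Pi_{V_h}d\|$ is nonincreasing. Let $\rho_h=t_h$ if $V_h$ is a line, and $\rho_h=t_h^r$ otherwise. By Definition 2, and since $\mu\le1/2$,
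$$m+z\text{ satisfies the $h$th constraint whenever }\|\Pi_{V_h}z\|\le\mu\rho_h. \tag{16}$$
For $0\le h\le J$ define
$$W_h=V_{h+1}+\dots+V_J,\qquad j_h=\operatorname{codim}W_h,\qquad s_h=\|\Pi_{W_h}d\|,\qquad\theta_h=\min\{t,\rho_1,\dots,\rho_h\}.$$
Here $W_J=\{0\}$, and $W_0=\mathbb R^n$ because $X$ is bounded.

The function $\max_{h'\ge h}\|\Pi_{V_{h'}}\cdot\|$ is a norm on $W_{h-1}$, and $\mathcal V$ has finitely many subfamilies. So there is $\beta\in(0,1]$, depending only on $\mathcal V$, such that
$$\beta s_{h-1}\le t_h\le s_{h-1},\qquad\theta_h\ge t_h^r\ge(\beta s_{h-1})^r\qquad(1\le h\le J). \tag{17}$$

Let $k$ be the first index with $s_k\le\mu\theta_k$. It exists because $s_J=0$, and $k\ge1$ because $s_0=\theta_0=t$. Put $W=W_k$, $L=W^\perp$ and $j=j_k$. We have $s_{k-1}>0$ and
$$s_k\le\mu\rho_k\le s_{k-1}/2. \tag{18}$$
In particular, $\Pi_Ld\ne0$ and $j_{k-1}<j$.

*Statement 1.* The points $m\pm\frac12\Pi_Wd$ satisfy the constraints $h\le k$ by (16), since $s_k\le\mu\theta_k$. They satisfy the constraints $h>k$ because their projections on $W$ are those of $x$ and $y$. Thus both lie in $X$, and the first equals $x-\frac12\Pi_Ld$. Averaging them with $y$ and $x$, respectively, and using convexity also gives
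$$m+\lambda\Pi_Ld\in X\qquad(|\lambda|\le1/4). \tag{19}$$

*Statement 2.* For $z\in L$, the point $m+z$ satisfies all constraints $h>k$. We show that it satisfies the others if $\|z\|\le ct^{r^\ell}$, and also if $\|z\|\le ct^{r^{j-1}}$. Together these give the radius $ct^{q_j}$.

For the first radius, let $1\le h\le k$. The choice of $k$ and (17) give $t_h\ge\beta\mu\theta_{h-1}$. Hence $\theta_h\ge\beta\mu\theta_{h-1}$ if $V_h$ is a line, and $\theta_h\ge(\beta\mu\theta_{h-1})^r$ otherwise. The second case occurs at most $\ell$ times. Therefore $\theta_k\ge ct^{r^\ell}$, and (16) applies.

For the second radius, we first show by induction that
$$s_h\ge c\,t^{r^{j_h}}\qquad(0\le h<k). \tag{20}$$
This holds for $h=0$. If $j_h=j_{h-1}$, then $s_h=s_{h-1}$. If $j_h>j_{h-1}$, then $s_h>\mu\theta_h\ge\mu(\beta s_{h-1})^r$, which completes the induction.

Now fix $1\le h\le k$, so that $j_{h-1}\le j-1$. If $j_{h-1}\le j-2$, then (17) and (20) give $\rho_h\ge ct^{r^{j-1}}$, and (16) applies.

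If $j_{h-1}=j-1$, then $V_h\subseteq W_{h-1}=W\oplus E$ for a line $E\subseteq L$. By (18),
$$\|\Pi_Ed\|^2=s_{h-1}^2-s_k^2\ge s_{h-1}^2/4.$$
For $z\in L$ with $\|z\|\le s_{h-1}/8$, we thus have $\Pi_Ez=\lambda\Pi_Ed$ with $|\lambda|\le1/4$. The points $m+z$ and $m+\lambda\Pi_Ld$ have the same projection on $W\oplus E$, and hence on $V_h$. By (19), $m+z$ satisfies the $h$th constraint. Finally, $s_{h-1}\ge ct^{r^{j-1}}$ by (20). ∎

## References

[1] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," *IEEE Trans. Autom. Control*, vol. 64, 2019. arXiv:1702.08789.

[2] A. Haurie and P. Marcotte, "On the relationship between Nash–Cournot and Wardrop equilibria," *Networks*, vol. 15, 1985.

[3] P. Jacquot, C. Wan, O. Beaude, and N. Oudjane, "Efficient estimation of equilibria in large aggregative games with coupling constraints," arXiv:1911.10571, 2019.

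[4] H. Peng, G. Chen, G. Belgioioso, and K. H. Johansson, "Distributed algorithm for robust Wardrop equilibrium in uncertain aggregative congestion games," arXiv:2606.01594, 2026.

[5] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[6] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems," *Optimization*, vol. 31, 1994.

[7] J. M. Borwein, G. Li, and L. Yao, "Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets," *SIAM J. Optim.*, vol. 24, 2014.

[8] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2021.

[9] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

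[10] M. P. Friedlander and P. Tseng, "Exact regularization of convex programs," *SIAM J. Optim.*, vol. 18, 2007.

[11] A. M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. of Math.*, vol. 56, 1952.

[12] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, 1990.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
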